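# OPTIMAL ORDERINGS AND A NEARLY LINEAR TIME SET-UP FOR THE METHOD OF SUBSPACE CORRECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let subspaces whose dimensions add up to $D$ span a finite dimensional Hilbert space, and let $\lambda$ be the smallest eigenvalue of the sum of their orthogonal projections. For $0\le m<6D$, we prove that a sweep in any order can be followed by at most $m$ one-dimensional corrections so that the error operator satisfies $\|E\|^2\le\exp(-\lambda(m+1)^2/(850D^2))$. The corrections depend on the subspaces and are found in polynomial time. In the worst case the bound on $1-\|E\|^2$ is sharp up to a constant. For positive definite, diagonally dominant M-matrices we also give a randomized algorithm that constructs subspaces on which one sweep halves the error. Its operation count is linear up to logarithms of the order and the condition number, and it calls no external solver.

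## 1. Introduction

The method of subspace corrections solves a linear system by correcting the error in one subspace after another. With exact subspace solvers it is the method of alternating projections. Xu and Zikatanov [25] found an identity for its convergence rate and expected that the identity would guide the design of such methods. A design consists of the subspaces and of the order in which they are visited. This paper treats both choices.

Let $V_1,\dots,V_J$ span a finite dimensional Hilbert space $V$, and let $P_i$ be the orthogonal projection onto $V_i$. Put
$$T=\sum_{i=1}^JP_i,\qquad \lambda=\lambda_{\min}(T),\qquad D=\sum_{i=1}^J\dim V_i .$$
One sweep has error operator $E_0=(I-P_J)\cdots(I-P_1)$. The quantity $1-\|E_0\|^2$ is at most $4\lambda$, but it can be as small as a multiple of $\lambda/J^2$ for every permutation of the subspaces.

Our first main result (Theorem 3.5) says that a few more corrections repair this loss. For $0\le m<6D$, the sweep can be followed by at most $m$ corrections along basis vectors of the $V_i$ so that

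$$\|E\|^2\le\exp\Big(-\frac{\lambda}{850}\Big(\frac{m+1}{D}\Big)^2\Big).\tag{1.1}$$

When $m$ is a fixed fraction of $D$, neither $\lambda_{\max}(T)$ nor $\log J$ remains in the estimate. The order $\lambda(m+1)^2/D^2$ cannot be improved, even if the initial order may be chosen (Proposition 3.6). If only corrections on whole subspaces of dimension at most $d$ are allowed, we determine the number needed to halve the error up to a factor $O(\log 2d)$, and this factor is unavoidable (Theorem 3.8).

Our second main result (Theorem 4.5) concerns the subspaces. Let $A$ be a symmetric positive definite, diagonally dominant M-matrix of order $n\ge2$ with $\nu$ nonzero entries. Suppose its spectrum lies in a known interval whose endpoints have ratio $\kappa$, and put $L=\log(n\kappa)$. We construct one-dimensional subspaces such that, with probability at least $1-1/n$,

$$\|E\|_A\le\tfrac12 .\tag{1.2}$$

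A sweep costs $O(\nu L^5)$ arithmetic operations and the construction costs $O(\nu L^{13})$. The subspaces come from breaking test vectors over aggregates, and the test vectors are computed by earlier sweeps of the same kind. Thus a bootstrap aggregation method is provably of nearly linear cost, set-up included, with no assumption on the graph of $A$.

These are theoretical guarantees in exact arithmetic. Finding the corrections in (1.1) takes $O((m+1)D^3)$ operations. The spaces in (1.2) are not nested, and the logarithmic factors are not competitive with those of the best graph-based solvers.

In §2 we fix notation and review earlier work on orderings. The ordering results are proved in §3, the construction is given in §4, and §5 contains two applications.

## 2. MSC: The method of subspace corrections

All spaces are real and finite dimensional. Inequalities between symmetric operators are in the sense of quadratic forms, and $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm. A *correction* on a subspace multiplies the error by $I-P$, where $P$ is the orthogonal projection onto that subspace. For $Au=f$ the inner product is $(u,v)_A=u\cdot Av$, and a correction is a Galerkin solve on the subspace.

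### 2.1. A factorization

On $\widetilde V=V_1\times\dots\times V_J$ define
$$Rc=\sum_ic_i,\qquad (Xc)_i=P_i\sum_{j\le i}c_j .$$
Then $T=RR^*$, and $X$ is block triangular with identity blocks on the diagonal. The following lemma is a form of [25, (4.13)], the starting point of the Xu–Zikatanov identity. Its last assertion is known in quantum information as a union bound [9].

**Lemma 2.1.** *With $F=X^{-1}R^*$,*
$$I-E_0^*E_0=F^*F,\qquad X+X^*=I+R^*R .$$
*Consequently $\|X\|^{-2}T\le I-E_0^*E_0\le4T$.*

*Proof.* Given $v$, let $c_i$ be the $i$th correction, so that $c_i=P_i(v-\sum_{j<i}c_j)$. This says $Xc=R^*v$. Pythagoras' theorem gives $\|v\|^2-\|E_0v\|^2=\|c\|^2$. Expanding $\|Rc\|^2$ gives $2(Xc,c)=\|c\|^2+\|Rc\|^2$ for every $c$. Hence $\frac12\|c\|\le\|Xc\|\le\|X\|\|c\|$, and $\|Xc\|^2=(Tv,v)$. ∎

The lemma also applies to lists in which subspaces are repeated.

### 2.2. On the role of the ordering

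Write $\Lambda=\lambda_{\max}(T)$. Griebel and Oswald [11] proved
$$1-\|E_0\|^2\ge\frac{\lambda}{(1+C\Lambda\log 2J)^2},$$
and Oswald [19] showed that the logarithm is needed for a prescribed order. For one-dimensional subspaces, Oswald and Zhou [20] removed the logarithm for a suitable permutation by means of the solution of the Kadison–Singer problem. The factor $\Lambda^2$ remains in their bound. Sun and Ye [23] showed that a loss of order $J^2$ really occurs. See also the tight bounds for cyclic Kaczmarz in [27].

Independent random corrections reduce the expected squared error by the factor $1-\lambda/J$ per step [22, 12]. It follows that some fixed sequence of length $N$ has $\|E\|^2\le(\dim V)(1-\lambda/J)^N$. For small $\lambda$ this says nothing before about $\lambda^{-1}\log\dim V$ sweeps. The estimate (1.1) needs little more than one sweep.

## 3. A sharp estimate for completed sweeps

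Choose an orthonormal basis in each $V_i$ and list all these vectors as $\phi_1,\dots,\phi_D$. Then
$$\operatorname{tr}(TS)=\sum_a(S\phi_a,\phi_a)\quad\text{for every operator }S,\qquad \lambda\le\operatorname{tr}T=D .$$

The identity of [25] evaluates the norm of $(I-E^*E)^{-1}$. We shall control the whole of such an inverse by a determinant. The use of a potential with a moving barrier is due to Batson, Spielman and Srivastava [3], who applied it to sums of rank-one operators. See [8] for a one-sided version. Here it has to be adapted to products.

### 3.1. A determinant potential

Fix $\rho\in(0,1]$ and put
$$\theta=\rho^2,\qquad M=\theta T(I+\theta T)^{-1}.$$
Then
$$M\le\theta T,\qquad M\le I,\qquad T=\theta^{-1}M+TM,\qquad \|M^{-1}\|=1+\frac1{\theta\lambda}.\tag{3.1}$$
For $Y>0$ define
$$\Psi(Y)=\ln\frac{\det(Y+M)}{\det Y},\qquad H=Y^{-1},\qquad G=(Y+M)^{-1}.$$
Since $\Psi(Y)=\ln\det(I+M^{1/2}HM^{1/2})$, the function $\Psi$ is nonnegative and decreasing in $Y$. Also $0<G\le H$.

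The first lemma shows that every ordering has a small potential. It is related to Matsaev's weak type bound for triangular truncation [10].

**Lemma 3.1.** *The operator $Y_0=I-E_0E_0^*$ is positive definite, and $\Psi(Y_0)\le2\rho D$.*

*Proof.* Apply Lemma 2.1 to the reversed order. Then $Y_0=F^*F$ with $F$ injective, and $T=F^*X^*XF$. Since $W=FY_0^{-1/2}$ is an isometry, (3.1) and eigenvalue interlacing give
$$e^{\Psi(Y_0)}\le\det(I+\theta W^*X^*XW)\le\det(I+\theta X^*X).$$
Because $X+X^*\ge0$, we have $I+\theta X^*X\le(I+\rho X)^*(I+\rho X)$. Finally $\det(I+\rho X)=(1+\rho)^D$. ∎

Suppose $Y=I-sEE^*$ with $s>0$. Let $P$ project onto a unit vector $\phi$, and put $Q=I-P$. Replacing $E$ by $QE$ replaces $Y$ by $P+QYQ$.

**Lemma 3.2.** *If $Y>0$, then $Y'=P+QYQ>0$ and*
$$\Psi(Y')\le\Psi(Y)+\ln\frac{2(G\phi,\phi)}{(H\phi,\phi)}.$$

*Proof.* By Cramer's rule, the compression of $S>0$ to $\phi^\perp$ has determinant $(S^{-1}\phi,\phi)\det S$. Thus $\det Y'=(H\phi,\phi)\det Y$. The operators $Y'+M$ and $Y+M$ have the same compression to $\phi^\perp$. Fischer's determinant inequality therefore gives
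$$\det(Y'+M)\le\big(1+(M\phi,\phi)\big)(G\phi,\phi)\det(Y+M).$$
Now use $M\le I$. ∎

The key step is that, when no correction lowers the potential appreciably, $H$ is under control.

**Lemma 3.3.** *If $(H\phi_a,\phi_a)\le4(G\phi_a,\phi_a)$ for all $a$, then*
$$\operatorname{tr}(H-G)\le\lambda^{-1}\big(6\theta^{-1}\Psi(Y)+9D\big).$$

*Proof.* Put $\Delta=\operatorname{tr}(T(H-G))$. Summing the hypothesis over $a$ and using (3.1),
$$\Delta\le3\operatorname{tr}(TG)=3\theta^{-1}\operatorname{tr}(MG)+3\operatorname{tr}(TMG).$$
If $x_j\ge0$ are the eigenvalues of $HM$, then
$$\operatorname{tr}(MG)=\sum_j\frac{x_j}{1+x_j}\le\sum_j\ln(1+x_j)=\Psi(Y).$$
The resolvent identity gives $H-G=GMG+GMHMG\ge GMG$. Hence, by the Cauchy–Schwarz inequality,
$$\operatorname{tr}(TMG)\le\operatorname{tr}(TM)^{1/2}\operatorname{tr}(TGMG)^{1/2}\le(D\Delta)^{1/2}.$$
So $\Delta\le3\theta^{-1}\Psi(Y)+\frac12\Delta+\frac92D$. It remains to note that $\lambda\operatorname{tr}(H-G)\le\Delta$. ∎

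Replacing $s$ by $(1+\delta)s$ replaces $Y$ by $Y-\delta(I-Y)$.

**Lemma 3.4.** *If $Y>0$ and $0<\delta<\|H\|^{-1}$, then $Y''=Y-\delta(I-Y)>0$ and*
$$\Psi(Y'')\le\Psi(Y)+\frac{\delta\operatorname{tr}(H-G)}{1-\delta\|H\|}.$$

*Proof.* We have $Y''\ge Y-\delta I>0$. Let $g_j\le h_j$ be the ordered eigenvalues of $G$ and $H$. Then
$$\Psi(Y-\delta I)-\Psi(Y)=\sum_j\ln\frac{1-\delta g_j}{1-\delta h_j}\le\sum_j\frac{\delta(h_j-g_j)}{1-\delta h_j}.\qquad∎$$

### 3.2. Main result

For an integer $0\le m<6D$ take
$$\rho=\frac{m+1}{6D},\qquad \delta=\frac{\rho\lambda}{140D}.$$
In the following algorithm, $H$ and $G$ always refer to the current operator $Y=I-sEE^*$.

**Completion algorithm.** Set $E=E_0$ and $s=1$. Repeat these two steps $m+1$ times.

1. While some $a$ has $(H\phi_a,\phi_a)>4(G\phi_a,\phi_a)$, append the correction along $\phi_a$ to $E$.
2. Replace $s$ by $(1+\delta)s$.

**Theorem 3.5.** *Let $V_1,\dots,V_J$ span $V$ and be given in any order, and let $0\le m<6D$. The algorithm appends at most $m$ corrections, and its output satisfies (1.1).*

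*Proof.* Let $N$ be the number of corrections appended so far, and $q$ the number of completed scalings. We claim that throughout
$$Y>0,\qquad \Psi(Y)+N\ln2\le\frac{m+1}3+\frac q3.\tag{3.2}$$
This holds initially by Lemma 3.1. Each correction lowers $\Psi$ by at least $\ln2$, by Lemma 3.2. Thus step 1 preserves (3.2) and terminates.

At the end of step 1 we have $\Psi(Y)\le\frac23(m+1)=4\rho D$. Lemma 3.3 yields
$$\operatorname{tr}(H-G)\le\frac{33D}{\rho\lambda}.$$
Since $\lambda\le D$, $\rho\le1$ and $\rho D\ge\frac16$, we also have
$$\|G\|\le\|M^{-1}\|=1+\frac1{\rho^2\lambda}\le\frac{7D}{\rho\lambda}.$$
Therefore $\|H\|\le\|G\|+\operatorname{tr}(H-G)\le40D/(\rho\lambda)$. By Lemma 3.4, step 2 keeps $Y$ positive definite and raises $\Psi$ by at most $33/(140-40)<\frac13$. This proves (3.2).

At termination,
$$N\le\frac{2(m+1)}{3\ln2}<m+1,$$
and $Y>0$ means $\|E\|^2<(1+\delta)^{-(m+1)}$. Since $\delta\le1/140$,
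$$\ln(1+\delta)\ge\frac{\delta}{1+\delta}\ge\frac{\rho\lambda}{141D}=\frac{(m+1)\lambda}{846D^2}.\qquad∎$$

**Remark.** Any positive lower bound for $\lambda$ may be used in its place, both in the algorithm and in (1.1). There are $O(m+1)$ updates, each costing $O(D^3)$ operations. The same vector may be appended more than once.

### 3.3. On the sharpness of the estimate

We use the matrix of Sun and Ye [23].

**Proposition 3.6.** *Let $n\ge2$ and $0<\lambda\le\frac12$. Let $V_1,\dots,V_n$ be spanned by unit vectors with $(\phi_i,\phi_j)=1-\lambda$ for $i\ne j$, and let $V=\sum_iV_i$. Then $D=n$, $\lambda_{\min}(T)=\lambda$, and every product $E$ of at most $n+m$ corrections on these subspaces satisfies*
$$1-\|E\|^2\le144\,\lambda\Big(\frac{m+1}n\Big)^2.$$

*Proof.* The Gram matrix $\Gamma=\lambda I+(1-\lambda)\mathbf1\mathbf1^T$ has the same spectrum as $T$. If an index is unused, then $\|E\|=1$. Otherwise keep one occurrence of each index and relabel, so that the remaining product is $E_0$. Then $E-E_0$ has rank at most $m$.

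Suppose first that $b=\lfloor n/(m+1)\rfloor\ge2$. Consider the vectors $c\in\mathbb R^n$ that are constant on each of the first $m+1$ consecutive groups of $b$ indices and vanish elsewhere. They form a space of dimension $m+1$. Since $F$ is bijective, there is $v\ne0$ with $Ev=E_0v$ and with $c=Fv$ in this space. By Lemma 2.1, $\|v\|^2-\|Ev\|^2=|c|^2$, while
$$\|v\|^2=\Gamma^{-1}Xc\cdot Xc\ge\lambda^{-1}\min_{t\in\mathbb R}|Xc-t\mathbf1|^2 .$$
On a group where $c$ equals $\gamma$, the entries of $Xc$ form an arithmetic progression with difference $(1-\lambda)\gamma$. Their squared deviations from any constant sum to at least $(1-\lambda)^2\gamma^2b(b^2-1)/12$. Hence
$$1-\|E\|^2\le\frac{48\lambda}{b^2-1}\le\frac{144\lambda}{(b+1)^2},$$
and $b+1>n/(m+1)$.

Now suppose $x=(m+1)/n>\frac12$. Let $i,j$ be the two least used indices, and take $v=\phi_i-\phi_j$. Then $\|v\|^2=2\lambda$, $(v,\phi_i)=-(v,\phi_j)=\lambda$, and $v$ is orthogonal to the other $\phi_l$. The upper bound in Lemma 2.1 gives $1-\|E\|^2\le4\lambda(1+x)\le24\lambda x^2$. ∎

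For one-dimensional subspaces, Theorem 3.5 also identifies the best ordering of each individual problem up to constants. Define
$$\tau=\min\Big\{\sum_i\mu_i:\ \mu_i\ge0,\ \sum_i\mu_iP_i\ge I\Big\}.\tag{3.3}$$

**Corollary 3.7.** *If all $V_i$ are one-dimensional and $N\ge2J$, then*
$$1-e^{-N/(30600\,\tau)}\le\max_E\,(1-\|E\|^2)\le\frac{4N}\tau,$$
*where $E$ ranges over products of at most $N$ corrections. The upper bound holds for subspaces of any dimension and for all $N$.*

*Proof.* If $V_i$ is used $N_i$ times, Lemma 2.1 gives $(1-\|E\|^2)I\le4\sum_iN_iP_i$. This proves the upper bound.

For the lower bound, let $\mu$ attain (3.3) and list $V_i$ exactly $\lceil N\mu_i/(4\tau)\rceil$ times. This list has $N/4\le D\le3N/4$ and $\lambda\ge N/(4\tau)$. Apply Theorem 3.5 with $m=\lfloor N/4\rfloor$, noting that $m+1\ge D/3$. ∎

### 3.4. Corrections on whole subspaces

We now allow only the given subspace solvers, which may be inexact and nonsymmetric. Assume $\|I-T_i\|\le1$ and put $\bar T_i=T_i+T_i^*-T_i^*T_i$, so that $0\le\bar T_i\le I$. Under the assumptions (A1) and (A2) of [25], we have $\operatorname{tr}\bar T_i\le\dim V_i$.

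**Theorem 3.8.** *Suppose $\sum_i\bar T_i>0$ and $\operatorname{tr}\bar T_i\le d$ for all $i$, where $d\ge1$. Define $\tau$ by (3.3) with $\bar T_i$ in place of $P_i$. For every $\varepsilon\in(0,1)$ there is a product $E$ of at most*
$$\tau\big(\ln d+6+6\ln(1/\varepsilon)\big)$$
*factors $I-T_i$ such that $\|E\|\le\varepsilon$.*

*Proof.* Note that $\tau\ge1$ and $\dim V\le\tau d$. Appending $I-T_i$ subtracts $E^*\bar T_iE$ from $E^*E$. Averaging with optimal weights $\mu_i$ shows that some $i$ reduces $\|E\|_{HS}^2$ by at least the fraction $1/\tau$. After at most $\tau(\ln d+1)$ such steps we have $\|E\|_{HS}^2\le\tau$.

Next put $s=\frac12$, and define
$$Z=I-sE^*E,\qquad H=(I-sEE^*)^{-1},\qquad \Phi=\operatorname{tr}(H-I)=\operatorname{tr}(Z^{-1}-I).$$
At this point $\Phi\le\tau$. Let $a_i=\operatorname{tr}(\bar T_i(H^2-H))$ and $B=\sqrt s\,\bar T_i^{1/2}E$. Appending $I-T_i$ adds $B^*B$ to $Z$. We have
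$$sEZ^{-1}E^*=H-I\le H^2-H=sEZ^{-2}E^*.$$
By the Woodbury formula, the step therefore lowers $\Phi$ by
$$\operatorname{tr}\big((I+BZ^{-1}B^*)^{-1}BZ^{-2}B^*\big)\ge\frac{a_i}{1+a_i}.$$
Append a factor whenever some $a_i\ge1$. Each such step lowers $\Phi$ by at least $\frac12$.

When all $a_i<1$, we have $\operatorname{tr}(H^2-H)\le\tau$. In that case multiply $s$ by $1+\delta$, with $\delta=1/(4\tau)$. An eigenvalue $h$ of $H$ becomes $h/(1-\delta(h-1))$, and $h-1\le\tau$. So $Z$ stays positive definite and $\Phi$ rises by at most $\frac13$.

After $q=\lceil(4\tau+\frac12)\ln(2/\varepsilon^2)\rceil$ scalings we have $s\ge\varepsilon^{-2}$, and hence $\|E\|\le\varepsilon$. The second phase has used at most $2\tau+\frac23q\le\tau(5+6\ln(1/\varepsilon))$ factors. ∎

**Remark.** For exact solvers, halving the error needs at least $3\tau/16$ corrections, by Corollary 3.7. For coordinate subspaces the problem is set covering, and Theorem 3.8 is a noncommutative form of Lovász's bound [18]. The earlier operator covering bounds [1, 24] concern sums and contain $\log\dim V$ in place of $\log d$.

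The standard covering example shows that $\log d$ is needed. Index the coordinates by $x\in\mathbb F_2^k\setminus\{0\}$. For $a\ne0$, let $V_a$ be spanned by the coordinates with $a\cdot x=1$. Then $d=2^{k-1}$ and $\tau<2$, but any product of fewer than $k$ corrections has norm one.

## 4. A construction of subspaces for M-matrices

In this section $A$ is symmetric positive definite of order $n\ge2$, with nonpositive off-diagonal entries and nonnegative row sums. We scale it so that its spectrum lies in $[1/\kappa,1]$.

Adaptive and bootstrap multigrid methods [6, 5] build coarse spaces from test vectors computed by the current solver. The survey [26] develops a two-level theory of algebraic multigrid and notes that these methods fall outside it. A multigrid guarantee for general diagonally dominant matrices is asked for in [2, Problem 2.3]. That problem demands linear cost, which we do not achieve.

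Nearly linear time solvers have been known since Spielman and Teng [21]; see [16, 17]. They replace the matrix or its Schur complements by sparser matrices. The projection method of [15] uses a low-stretch tree and works with flows. Its analogue for potentials [13] needs only nearly linearly many corrections, but their supports can be large. We know of no earlier nearly linear bound for a method that is both built and run by Galerkin corrections.

We borrow the chain of shifts $A+\sigma I$ from [14], and the identification of a dominant source by its binary label from [7]. The idea that Green's functions overlap little on average was suggested by the localization of electrical flows [28].

### 4.1. Layers

A *layer* is a family of nonzero vectors with pairwise disjoint supports. A sweep over a layer corrects along each of its vectors in turn. It costs $O(\nu)$ operations, because each row of the matrix is used for at most one vector.

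**Lemma 4.1.** *Let $B=A+\sigma I$ with $\sigma\ge0$. In the $B$-inner product, let $E_{\mathcal L}$ be the error operator of a sweep over a layer $\mathcal L$, and let $T_{\mathcal L}$ be the sum of its projections. Then*
$$I-E_{\mathcal L}^*E_{\mathcal L}\ge\tfrac14T_{\mathcal L}.$$

*Proof.* Write $\|v\|_B^2=\sum_{x<y}w_{xy}(v_x-v_y)^2+\sum_xk_xv_x^2$ with $w_{xy},k_x\ge0$. Normalize the vectors $\psi_i$ of the layer.

For $i\ne j$, the product $(\psi_i,\psi_j)_B$ is the sum of $-w_{xy}\psi_i(x)\psi_j(y)$ over the edges joining the two supports. Such an edge contributes $w_{xy}\psi_i(x)^2$ to $\|\psi_i\|_B^2$ and $w_{xy}\psi_j(y)^2$ to $\|\psi_j\|_B^2$. The Cauchy–Schwarz inequality over these edges gives
$$\Big|\sum_{i>j}(\psi_i,\psi_j)_B\,c_i'c_j\Big|\le|c'|\,|c|.$$
Thus $\|X\|\le2$ in Lemma 2.1. ∎

### 4.2. A random layer

Fix $0<\sigma\le1$, and put $B=A+\sigma I$ and $r=\lceil\log_2n\rceil$. We write $[t]_+=\max(t,0)$.

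**Algorithm 4.2** (one layer for the shift $\sigma$).

1. Give the indices distinct labels $\xi(y)\in\{\pm1\}^r$, uniformly at random. Draw $j\in\{0,\dots,r\}$ and then a string in $\{\pm1\}^j$, both uniformly. Let $S$ consist of the indices whose labels begin with this string. Let $S'$ consist of those whose labels begin with its first $j-1$ entries, with $S'=\emptyset$ if $j=0$.
2. For $U=S$ and $U=S'$, solve approximately
$$Bu_0^U=\mathbf1_U,\qquad Bu_i^U=\xi_i\mathbf1_U\quad(i=1,\dots,r).$$
Write $z_y^U=\sum_{i=1}^r\xi_i(y)u_i^U-(r-1)u_0^U$.
3. Assign $x$ to the aggregate of $y\in S$ if the signs of $u_1^S(x),\dots,u_r^S(x)$ spell $\xi(y)$, counting zero as positive. Let $\tilde\psi_y$ equal $[z_y^S]_+-[z_y^{S'}]_+$ on this aggregate and zero elsewhere. Return the nonzero $\tilde\psi_y$.

The output is a layer. Apart from the $2r+2$ solves, the work is $O(rn)$, since $z_y^U$ is evaluated only on the aggregate of $y$.

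For the analysis, put $f_y=B^{-1}e_y$. Since $B$ is an M-matrix and $B\mathbf1\ge\sigma\mathbf1$ entrywise,
$$f_y\ge0,\qquad\sum_{y'}f_{y'}(y)\le1/\sigma.\tag{4.1}$$
Fix $y$ and the labels. Let $S_j$ be the set of indices whose labels agree with $\xi(y)$ in the first $j$ places. With $\operatorname{dist}$ the Hamming distance between labels, define
$$p_j=\sum_{y'\in S_j\setminus\{y\}}\big(2\operatorname{dist}(y,y')-1\big)f_{y'},\qquad q_j=\min(f_y,p_j),\qquad q_{-1}=f_y,$$
and put $\psi_{y,j}=q_{j-1}-q_j$.

With exact solves, $z_y^{S_j}=f_y-p_j$, and so $[z_y^{S_j}]_+=f_y-q_j$. Hence $\psi_{y,j}=[z_y^S]_+-[z_y^{S'}]_+$ whenever the algorithm draws $j$ and $y\in S$.

**Lemma 4.3.** *The following statements hold.*

1. $\sum_{j=0}^r\psi_{y,j}=f_y$.
2. $\mathbb E\|\psi_{y,j}\|_B^2\le4r\,2^{-j}/\sigma$, *where the expectation is over the labels.*
3. *Suppose each solve has error at most $\eta$ in the maximum norm. If the algorithm draws $j$ and $y\in S$, then $\|\tilde\psi_y-\psi_{y,j}\|_\infty\le4r\eta$.*

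*Proof.* Since $S_r=\{y\}$, we have $q_r=0$, and (1) follows.

Entrywise, $0\le q_j\le q_{j-1}\le f_y$. Moreover $Bq_j\ge0$ entrywise. Indeed, $Bf_y\ge0$ and $Bp_j\ge0$, and the minimum of two such vectors has the same property because the off-diagonal entries of $B$ are nonpositive. In particular $(q_j,\psi_{y,j})_B\ge0$. Since $q_{j-1}=q_j+\psi_{y,j}$,
$$\|\psi_{y,j}\|_B^2\le\|q_{j-1}\|_B^2=Bq_{j-1}\cdot q_{j-1}\le Bq_{j-1}\cdot f_y=q_{j-1}(y).$$
For $j=0$ this is at most $1/\sigma$. For $j\ge1$ it is at most $p_{j-1}(y)$. Each $y'\ne y$ lies in $S_{j-1}$ with probability at most $2^{1-j}$, and its coefficient in $p_{j-1}$ is less than $2r$. So (4.1) gives (2).

On the aggregate of $y$, each $z_y^U$ is computed with error at most $(2r-1)\eta$. If $x$ is outside the aggregate, some computed value $\xi_i(y)u_i^S(x)$ is nonpositive. The exact values satisfy
$$\xi_i(y)u_i^S\ge f_y-\sum_{y'\in S\setminus\{y\}}f_{y'}\ge z_y^S .$$
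Hence $0\le\psi_{y,j}(x)\le[z_y^S(x)]_+\le\eta$. This proves (3). ∎

### 4.3. Main result

Put $K=\lceil\log_2\kappa\rceil$. Let $\sigma_k=2^{-k}$ for $0\le k\le K$, let $\sigma_{K+1}=0$, and write $A_k=A+\sigma_kI$. Set
$$\eta=\frac1{40n(r+1)^2},\qquad\gamma=\frac1{720(K+1)(r+1)^3},\qquad p=\big\lceil\gamma^{-1}\ln\big(4n^2(K+1)\big)\big\rceil .$$

**Algorithm 4.4** (set-up). The iteration for $A_0$ is the Richardson iteration with step $\frac12$. For $k=1,\dots,K+1$, do the following.

1. Draw $p$ independent layers. For each one, choose $l\in\{0,\dots,k-1\}$ uniformly and run Algorithm 4.2 with shift $\sigma_l$. Perform its solves by $\lceil\log_2(\sqrt n/(\sigma_l\eta))\rceil$ steps of the iteration for $A_l$, starting from zero.
2. Define the iteration for $A_k$ to be a sweep over these layers in the $A_k$-inner product.

**Theorem 4.5.** *Let $A$ be as above, with $\nu$ nonzero entries, and put $L=\log(n\kappa)$. Algorithm 4.4 uses $O(\nu L^{13})$ arithmetic operations, comparisons and random draws. Its last stage returns $O(L^5)$ layers. With probability at least $1-1/n$, a sweep over these layers has $\|E\|_A\le\frac12$.*

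*Proof.* We have $p=O(L^5)$. There are $(K+1)p$ layers in all. Each needs $O(L)$ solves, each solve has $O(L)$ steps, and each step costs $O(p\nu)$. This gives the operation count.

The Richardson iteration halves the $A_0$-norm of the error, since the spectrum of $A_0$ lies in $[1,2]$. Condition on the stages before $k$, and suppose that each of their iterations halves the error in its energy norm. A solve with $t$ steps for $A_l$ then has Euclidean error at most $2^{-t}\sqrt n/\sigma_l\le\eta$. We shall show that one random layer of stage $k$ satisfies
$$\mathbb E\,(T_{\mathcal L}v,v)_{A_k}\ge4\gamma\|v\|_{A_k}^2\qquad\text{for all }v.\tag{4.2}$$

Let $t$ be an eigenvalue of $A$ and put $t'=t+\sigma_k$. Since $\sigma_0\ge t'/2$ and $\sigma_{k-1}\le2t'$, some $l<k$ has $t'/2\le\sigma_l\le2t'$. For this $l$ we have $\sigma_l/(t+\sigma_l)^2\ge2/(9t')$. Thus
$$A_k^{-1}\le\frac92\sum_{l<k}\sigma_lA_l^{-2}.$$
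Put $b=A_kv$, and use a superscript $l$ to indicate the shift. Then
$$\|v\|_{A_k}^2\le\frac92\sum_{l<k}\sigma_l\sum_y(b\cdot f_y^l)^2.\tag{4.3}$$

Let $\tilde\psi_{y,j}^l$ be the vector computed for $y$ when $j$ is drawn and $y\in S$. It is a function of the labels alone. Put $\tilde f_y^l=\sum_j\mathbb E\tilde\psi_{y,j}^l$. By Lemma 4.3, $\|\tilde f_y^l-f_y^l\|_\infty\le4r(r+1)\eta$, and so
$$\sum_y\big(b\cdot(\tilde f_y^l-f_y^l)\big)^2\le\frac{|b|^2}{100}\le\frac{\|v\|_{A_k}^2}{50}.$$
Since $\sum_l\sigma_l\le2$, it follows from (4.3) that
$$\frac12\|v\|_{A_k}^2\le9\sum_{l<k}\sigma_l\sum_y(b\cdot\tilde f_y^l)^2.\tag{4.4}$$

We also have
$$\|\tilde\psi_{y,j}^l-\psi_{y,j}^l\|_{A_l}^2\le2n(4r\eta)^2\le\frac1{2n}\le\frac{2^{-j}}{\sigma_l}.$$
Together with $A_k\le A_l$ and Lemma 4.3(2), this gives
$$\mathbb E\|\tilde\psi_{y,j}^l\|_{A_k}^2\le10r\,2^{-j}/\sigma_l .$$
Apply the Cauchy–Schwarz inequality jointly to the sum over $j$ and the expectation. Reading $0/0$ as $0$, we obtain
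$$\sigma_l(b\cdot\tilde f_y^l)^2\le10r(r+1)\sum_{j=0}^r2^{-j}\,\mathbb E\,\frac{(b\cdot\tilde\psi_{y,j}^l)^2}{\|\tilde\psi_{y,j}^l\|_{A_k}^2}.$$
The quotient is $(Pv,v)_{A_k}$, where $P$ is the projection onto $\tilde\psi_{y,j}^l$. Given $j$ and the labels, the event $y\in S$ has probability $2^{-j}$. Summing over $y$ and $l$ in (4.4) therefore gives
$$\frac12\|v\|_{A_k}^2\le90\,r(r+1)^2k\;\mathbb E\,(T_{\mathcal L}v,v)_{A_k},$$
which proves (4.2).

By Lemma 4.1, each layer multiplies the expected squared error by at most $1-\gamma$. The layers are independent, so the sweep $E$ of stage $k$ satisfies
$$\mathbb E\|E\|_{HS}^2\le n(1-\gamma)^p\le\frac1{4n(K+1)}$$
in the $A_k$-inner product. By Markov's inequality, $\|E\|_{A_k}>\frac12$ has probability at most $1/(n(K+1))$. Summing over the $K+1$ stages completes the proof. ∎

## 5. Some applications

### 5.1. The Gauss–Seidel method

Let $A$ be any symmetric positive definite matrix of order $n$ with unit diagonal. Take the coordinate axes as subspaces, with the $A$-inner product. Then $T=A$ and $\lambda=\lambda_{\min}(A)$.

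By Theorem 3.5 with $m=n-1$, any Gauss–Seidel sweep can be extended to a fixed list of fewer than $2n$ coordinate updates such that
$$\|E\|_A^2\le e^{-\lambda/850}.$$
Running the list forward and then backward defines a symmetric preconditioner. The preconditioned operator is $I-E^*E$, and its condition number is at most $1+850/\lambda$, whatever the size of $\lambda_{\max}(A)$. By Proposition 3.6 with $m=0$, there are matrices for which every single permutation has $1-\|E\|_A^2\le144\lambda/n^2$.

### 5.2. An elliptic problem with a rough coefficient

Consider $-\nabla\cdot(a\nabla u)=f$ on a fixed polyhedral domain with Dirichlet conditions. Let $a$ be a measurable scalar function with $0<\Lambda_0\le a\le\Lambda_1$. Use linear elements on a shape regular, quasi-uniform simplicial mesh of size $h$.

As in [4], the stiffness matrix is spectrally equivalent to the matrix $\hat A$ of the form
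$$\sum_{\text{elements }e}h^{-2}\Big(\int_ea\Big)\sum_{\text{edges }xy\text{ of }e}(v_x-v_y)^2 .$$
The constants depend only on the mesh regularity, because $\nabla v$ is constant on each element. After scaling, $\hat A$ satisfies the assumptions of §4 with $\kappa=O(h^{-2}\Lambda_1/\Lambda_0)$.

With probability at least $1-1/n$, the symmetrized sweep of Theorem 4.5 is therefore a preconditioner whose condition number is bounded independently of $h$ and $a$. For the fixed subspaces of [25, §5.1], the constant $c_0$ is bounded by a multiple of $\Lambda_1/\Lambda_0$. For the subspaces constructed here, the contrast enters only through powers of its logarithm in the cost.
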